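\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\MSE}{MSE}
\DeclareMathOperator{\Bern}{Bern}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cU}{\mathcal U}
\newcommand{\cR}{\mathcal R}
\newcommand{\bw}{\bm w}
\newcommand{\bW}{\bm W}
\newcommand{\br}{\bm r}
\newcommand{\bs}{\bm s}
\newcommand{\bP}{\bm P}
\newcommand{\bG}{\bm G}

\title{A Short Convergence Proof for Balanced Off-Policy Evaluation\\ in Personalized Pricing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the balanced estimators of \citet{egz}, which evaluate a personalized pricing policy from logged prices and binary demand. Their main theorem gives the rate $1/n$ for the mean squared error, and a companion theorem gives the rate $1/\sqrt n$ for a Bernstein bound. We prove both with one chain of inequalities and one second-moment calculation. Our bounds hold in expectation at every sample size, have explicit constants, and do not require an invertible Gram matrix. One moment condition in the original statement must be corrected. We give the corrected condition, which differs in two respects, and show by counterexamples that the main theorem is false if either change is omitted.
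\end{abstract}

\section{INTRODUCTION}

A firm that is considering a new pricing policy would like to estimate its revenue from past sales. Inverse propensity and doubly robust methods \citep{dudik} weight each observation by the likelihood ratio of the new policy to the old one. Balancing methods \citep{kallus18} instead choose the weights that minimize a worst-case measure of error, and do not need this ratio.

\citet{egz}, henceforth EGZ, develop balancing for continuous prices and binary demand. Their worst case ranges over a ball in a reproducing kernel Hilbert space (RKHS), subject to revenue lying between zero and the price. Two features complicate the analysis: the variance depends on the unknown revenue function, and the ball may be too small to contain that function. EGZ give separate convergence proofs for the mean squared error (their Theorem~1) and for a Bernstein bound (their Theorem~2). We know of no later proof of these results.

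The basic strategy, comparing the optimized weights with the true likelihood ratio, is well established. It appears in the analysis of kernel mean matching \citep{huang,gretton,yu}, of balanced policy evaluation \citep{kallus18}, and of minimax linear estimation \citep{hw}. \citet{gretton} and \citet{yu} bound the RKHS norm of the imbalance left by the true ratio, assuming that the ratio and the kernel are bounded. \citet{kallus20} points out that this imbalance is a sum of independent mean-zero terms. The objectives in these works do not involve a variance that changes with the unknown function. We borrow the strategy and Kallus's observation. From EGZ we borrow the device of shrinking the true revenue toward a reference when the ball is too small.

Our contribution is a shorter argument from these ingredients. It departs from that of EGZ in three ways.
\textit{(i)} We bound both objectives by the same random variable, using a single chain of inequalities. This replaces two rescaling lemmas and five separately estimated terms.
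\textit{(ii)} We combine each customer's logged and target prices into one element of the RKHS. These elements are orthogonal in expectation, so the proof needs no Gram matrix, no maximization over an ellipsoid, and no cancellation among three double sums.
\textit{(iii)} The resulting second moment is exact, and it reveals an error in the first moment condition of EGZ. Their theorems are false as printed. We prove them, with stronger conclusions, under the condition that their own argument requires.

{\bf Paper Outline:} Section~\ref{sec:model} sets up the model and Section~\ref{sec:weights} defines the balanced weights. Section~\ref{sec:theory} states the theorem, compares its hypotheses with the printed ones, and states the counterexamples. Section~\ref{sec:conclusion} concludes. The whole proof of the theorem is in Appendix~\ref{app:main}. The remaining appendices concern only the counterexamples.

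\section{NOTATION AND MODEL}\label{sec:model}

Features $x_1,\dots,x_n\in\mathcal X$ are fixed. Customer $i$ has a logged price and a target price,
\[
P_i\sim g_0(\cdot,x_i),\qquad P_{n+i}\sim g_1(\cdot,x_i),
\]
where $g_0$ and $g_1$ are densities with respect to a common measure on $\R_+$, which may have atoms. The pairs $(P_i,P_{n+i})$ are independent across customers. The two prices within a pair may be dependent. Write $Z_i=(x_i,P_i)$ and $Z_{n+i}=(x_i,P_{n+i})$. Given all prices, the demands $D_i\sim\text{Bernoulli}(d(Z_i))$, $i\le n$, are independent.

The revenue function $r(x,p)=p\,d(x,p)$ is written as $r=\hat r+\Delta$, with $\hat r$ a known reference. Let $\bP,\br,\hat\br\in\R^{2n}$ have entries $P_j$, $r(Z_j)$ and $\hat r(Z_j)$, so that $\bm 0\le\br\le\bP$. The target revenue and its estimator with weights $\bw\in\R^n$ are
\[
\cR=\frac1n\sum_{i=1}^n r_{n+i},\qquad
\hat\cR(\bw)=\frac1n\sum_{i=1}^n\bigl[w_i(P_iD_i-\hat r_i)+\hat r_{n+i}\bigr].
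\]
The user fixes a radius $\hat\Gamma>0$ and a measurable kernel $K$, with RKHS $\cH$ and norm $\|\cdot\|$.

\begin{assumption}[Revenue Model]\label{asn:model}
We have $\Delta\in\cH$, with norm $\Gamma:=\|\Delta\|$. If $\hat\Gamma<\Gamma$, then also $\bm 0\le\hat\br\le\bP$.
\end{assumption}

EGZ use the bound on $\hat\br$ in their proofs without listing it as a hypothesis. Without it, the set $\cU$ defined below can be empty.

\section{BALANCED WEIGHTS FOR REVENUE ESTIMATION}\label{sec:weights}

\subsection{Two Measures of Error}

For a candidate revenue vector $\bm 0\le\bs\le\bP$, define
\begin{gather*}
b(\bw,\bs)=\frac1n\sum_{i=1}^n\bigl[w_i(s_i-\hat r_i)-(s_{n+i}-\hat r_{n+i})\bigr],\\
\sigma(\bw,\bs)=\frac1n\Bigl(\sum_{i=1}^n w_i^2s_i(P_i-s_i)\Bigr)^{1/2},\qquad
q(\bw)=\frac1n\max_{i\le n}|w_i|P_i .
\end{gather*}
Fix $\epsilon\in(0,1)$ and put $L=\log(1/\epsilon)$. The two objectives of EGZ are
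\[
\MSE=b^2+\sigma^2,\qquad \Bern=b+\sqrt{2L}\,\sigma+\tfrac{L}{3}\,q .
\]
To interpret them, let $\bw$ depend only on features and prices, and note that
\[
\hat\cR(\bw)-\cR=b(\bw,\br)+\frac1n\sum_{i=1}^n w_i(P_iD_i-r_i).
\]
Given the prices, the variables $P_iD_i-r_i$ are independent and centered, with variances $r_i(P_i-r_i)$. Hence $\MSE(\bw,\br)$ is the conditional mean squared error. The quantity $\Bern(\bw,\br)$ is the margin that EGZ subtract from $\hat\cR(\bw)$ to obtain a lower confidence bound.

\subsection{The Worst Case}

The set of plausible revenue vectors is
\[
\cU=\bigl\{\bs:\ \bm 0\le\bs\le\bP,\ \ \bs-\hat\br=(f(Z_j))_{j\le 2n}\text{ for some }f\in\cH\text{ with }\|f\|\le\hat\Gamma\bigr\},
\]
and the balanced weights are measurable selections
\[
\bw^{MSE}\in\argmin_{\bw\in\R^n}\max_{\bs\in\cU}\MSE(\bw,\bs),\qquad
\bw^{B}\in\argmin_{\bw\in\R^n}\max_{\bs\in\cU}\Bern(\bw,\bs).
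\]

\begin{remark}[Matrix Form]\label{rem:gram}
EGZ assume that $\bG=(K(Z_j,Z_k))_{j,k\le2n}$ is invertible and write the second constraint as $(\bs-\hat\br)^\top\bG^{-1}(\bs-\hat\br)\le\hat\Gamma^2$. This defines the same set. Indeed, projecting $f$ onto the span of the $K(Z_j,\cdot)$ preserves its values at the $Z_j$ and does not increase its norm, and $\sum_j\alpha_jK(Z_j,\cdot)$ has values $\bG\bm\alpha$ and squared norm $\bm\alpha^\top\bG\bm\alpha$.
\end{remark}

\section{THEORETICAL RESULTS}\label{sec:theory}

Let $\rho(x,p)=g_1(p,x)/g_0(p,x)$, with $0/0=0$, and put $W_j=\rho(Z_j)$ for $j\le 2n$. Thus $\bW=(W_1,\dots,W_n)$ is the vector of inverse propensity weights, and $W_{n+i}$ is the same ratio at the target price.

\begin{assumption}[Overlap]\label{asn:overlap}
The density $g_1$ vanishes wherever $g_0$ does, and $\E[(W_{n+i}+1)K(Z_{n+i},Z_{n+i})]$ is finite for each $i$.
\end{assumption}

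The finiteness requirement involves no uniformity in $i$. It only ensures that the kernel moments below exist, as the calculation of EGZ also requires. Overlap gives the change of measure
\begin{equation}\label{eq:com}
\E[W_i\,h(Z_i)]=\E[h(Z_{n+i})]
\end{equation}
whenever $h(Z_{n+i})$ is integrable, since both sides integrate $h(x_i,\cdot)$ against $g_1(\cdot,x_i)$.

\subsection{Mean Squared Error and Bernstein Bound}

Define
\begin{gather*}
A_n=\frac1n\sum_{i=1}^n\E\bigl[(W_{n+i}-1)K(Z_{n+i},Z_{n+i})\bigr],\qquad
B_n=\frac1n\sum_{i=1}^n\E\bigl[(W_iP_i)^2\bigr],\\
C_n=\frac1n\sum_{i=1}^n\E\bigl[K(Z_{n+i},Z_{n+i})-W_iK(Z_i,Z_{n+i})\bigr].
\end{gather*}
The next theorem treats both estimators. (The proof is in Appendix~\ref{app:main}.)

\begin{theorem}[Convergence of Balanced Estimators]\label{thm:main}
Let $\lambda=\max(1,\Gamma/\hat\Gamma)$, $c_\epsilon=1+\sqrt{2L}+L/3$, and $V_n=\hat\Gamma^2(A_n+2C_n)+B_n$. Under Assumptions~\ref{asn:model} and~\ref{asn:overlap}, for every $n$,
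\[
\E\bigl[\MSE(\bw^{MSE},\br)\bigr]\le\frac{\lambda^2V_n}{n},\qquad
\E\bigl[\max(0,\Bern(\bw^B,\br))^2\bigr]\le\frac{c_\epsilon^2\lambda^2V_n}{n}.
\]
In particular, suppose that
\[
\text{i) } A_n+2C_n=O(1),\qquad\text{ii) } B_n=O(1).
\]
Then $\MSE(\bw^{MSE},\br)=O_p(1/n)$ and $\max(0,\Bern(\bw^B,\br))=O_p(1/\sqrt n)$.
\end{theorem}

\begin{remark}[Two-Sided Bounds]
EGZ mention, but do not analyze, the variant of $\Bern$ with $|b|$ in place of $b$. Our proof applies to it unchanged.
\end{remark}

\subsection{The First Moment Condition}

Condition ii) is exactly the second condition of EGZ. Their first condition is printed as
\begin{equation}\label{eq:printed}
\frac1n\sum_{i=1}^n\E\bigl[(W_i-1)K(Z_{n+i},Z_{n+i})\bigr]=O(1).
\end{equation}
They use it only once, identifying its left side with $n$ times the expected squared RKHS imbalance of $\bW$. By \eqref{eq:moment} below, the correct value of that quantity is $A_n+2C_n$. Condition i) is therefore precisely what their argument needs.

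The discrepancy has two sources. First, \eqref{eq:com} turns $\E[W_i^2K(Z_i,Z_i)]$ into $\E[W_{n+i}K(Z_{n+i},Z_{n+i})]$, so the ratio must be evaluated at the target price. With $W_i$ in its place, the left side of \eqref{eq:printed} is zero whenever the prices are independent. Second, EGZ equate $\E[W_iK(Z_i,Z_{n+i})]$ with $\E[K(Z_{n+i},Z_{n+i})]$. This sets $C_n=0$, which generally fails for a randomized target policy.

\begin{remark}[Common Cases]
If the target policy is deterministic, then $C_n=0$ by \eqref{eq:com}. If $|K|\le\kappa$, then $|C_n|\le2\kappa$ because $\E[W_i]=1$. In either case, condition i) is just \eqref{eq:printed} with the ratio evaluated at the target price. If $|K|\le\kappa$ and all prices are at least $p_0>0$, then $\E[W_{n+i}]=\E[W_i^2]$ gives $|A_n|\le\kappa(1+B_n/p_0^2)$. Condition ii) alone then suffices, and the printed theorems hold verbatim.
\end{remark}

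In general, neither change can be omitted. In both examples below, Assumptions~\ref{asn:model} and~\ref{asn:overlap} hold, all prices are independent, $\Gamma\le\hat\Gamma$, and almost surely $\bG$ is invertible and $\bm 0\le\hat\br\le\bP$. Moreover, the left side of \eqref{eq:printed} is zero and $B_n\le4$. Thus every printed hypothesis of EGZ is satisfied. (The proofs are in Appendices~\ref{app:C} and~\ref{app:A}.)

\begin{proposition}[The Term $C_n$ Is Needed]\label{prop:C}
There is such an example with $A_n=0$ in which, for every $n$, with probability at least $1/2$,
\[
\MSE(\bw^{MSE},\br)\ge1/16\quad\text{and}\quad\Bern(\bw^B,\br)\ge1/4 .
\]
\end{proposition}

\begin{proposition}[The Target Price Is Needed]\label{prop:A}
There is such an example with the Gaussian kernel, and hence $|C_n|\le2$, in which $\MSE(\bw^{MSE},\br)\ge c\,n^{-2/3}$ with probability tending to one along a subsequence of $n$, for a constant $c>0$.
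\end{proposition}

\section{CONCLUSION}\label{sec:conclusion}

We have derived both convergence guarantees for balanced evaluation of pricing policies from one pathwise bound and its second moment. The calculation gives explicit constants and identifies the correct form of the first moment condition. Our Gaussian counterexample uses unbounded features and prices that approach zero. We have not determined whether condition ii) alone suffices for the Gaussian kernel when the features are bounded and prices can be arbitrarily small.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Let $(\phi,\bw^*,c)$ be either $(\sqrt{\MSE},\bw^{MSE},1)$ or $(\Bern,\bw^B,c_\epsilon)$. Put
\[
\xi_i=W_iK(Z_i,\cdot)-K(Z_{n+i},\cdot)\in\cH,\qquad
S=\frac1n\Bigl(\hat\Gamma^2\Bigl\|\sum_{i=1}^n\xi_i\Bigr\|^2+\sum_{i=1}^n(W_iP_i)^2\Bigr)^{1/2},
\]
so that $\langle\xi_i,f\rangle=W_if(Z_i)-f(Z_{n+i})$ for $f\in\cH$.

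\emph{The pathwise bound.}
If $\bs\in\cU$ is given by $f$, then $b(\bW,\bs)=\frac1n\langle\sum_i\xi_i,f\rangle$. By Cauchy--Schwarz and $s_i(P_i-s_i)\le P_i^2$, we get $b(\bW,\bs)^2+\sigma(\bW,\bs)^2\le S^2$. Also $q(\bW)\le S$, and so $\phi(\bW,\bs)\le cS$.

Let $t=1/\lambda\le1$ and $\br^t=(1-t)\hat\br+t\br$. Assumption~\ref{asn:model} gives $\br^t\ge t\br$ and $\bP-\br^t\ge t(\bP-\br)$. Hence $\br^t\in\cU$, with $f=t\Delta$, and $\sigma(\bw,\br^t)\ge t\sigma(\bw,\br)$ for every $\bw$. Since also $b(\bw,\br^t)=t\,b(\bw,\br)$ and $q\ge tq$,
\[
t\,\phi(\bw^*,\br)\ \le\ \phi(\bw^*,\br^t)\ \le\ \max_{\bs\in\cU}\phi(\bw^*,\bs)\ \le\ \max_{\bs\in\cU}\phi(\bW,\bs)\ \le\ cS,
\]
where the third inequality is the optimality of $\bw^*$. Thus $\max(0,\phi(\bw^*,\br))^2\le c^2\lambda^2S^2$.

\emph{The second moment.}
By \eqref{eq:com}, $\E[W_i^2K(Z_i,Z_i)]=\E[W_{n+i}K(Z_{n+i},Z_{n+i})]$, so both terms of $\xi_i$ have square-integrable norm by Assumption~\ref{asn:overlap}. Again by \eqref{eq:com}, $\E\langle\xi_i,f\rangle=0$ for every fixed $f\in\cH$. Conditioning on the prices of customer $j\ne i$ and taking $f=\xi_j$ gives $\E\langle\xi_i,\xi_j\rangle=0$. Therefore
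\begin{equation}\label{eq:moment}
\begin{aligned}
\E\Bigl\|\sum_{i=1}^n\xi_i\Bigr\|^2=\sum_{i=1}^n\E\|\xi_i\|^2
&=\sum_{i=1}^n\E\bigl[(W_{n+i}+1)K(Z_{n+i},Z_{n+i})-2W_iK(Z_i,Z_{n+i})\bigr]\\
&=n(A_n+2C_n).
\end{aligned}
\end{equation}
So $\E[S^2]=V_n/n$, which proves both bounds. Markov's inequality gives the $O_p$ statements.
\end{proof}

\section{Proof of Proposition~\ref{prop:C}}\label{app:C}

We choose a kernel so large that the norm constraint is inactive.

\begin{proof}
Let $\mathcal X=\{1,2,\dots\}$ and $x_i=i$, and let all prices be independent and uniform on $[1,2]$. Then every $W_j=1$, so $A_n$ and the left side of \eqref{eq:printed} vanish, and $B_n\le4$. Take
\[
K((x,p),(x',p'))=pp'+30^x\,\bm 1\{x=x'\}\min(p,p'),\qquad r=p/4,\qquad\hat r=p/2,\qquad\hat\Gamma=1.
\]
Both summands of $K$ are positive semidefinite, so $\Delta=-p/4$ lies in $\cH$ and $\Gamma\le1/4$.

The matrix $\bG$ dominates the Gram matrix of the second summand, which has one $2\times2$ block per customer. If $p<p'$ are the two prices of customer $i$, this block is $30^i\left(\begin{smallmatrix}p&p\\p&p'\end{smallmatrix}\right)$. It is positive definite, so $\bG$ is almost surely invertible. At $(u,v)\in[-1,1]^2$, the quadratic form of the inverse block is
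\[
30^{-i}\Bigl(\frac{u^2}{p}+\frac{(v-u)^2}{p'-p}\Bigr)\le\frac{5\cdot30^{-i}}{p'-p}.
\]
With probability at least $1-2\sum_{i\ge1}5^{-i}=1/2$, we have $|P_i-P_{n+i}|\ge5^{-i}$ for all $i\le n$. Work on this event. Every $\bm 0\le\bs\le\bP$ has $|s_j-\hat r_j|\le1$, and hence
\[
(\bs-\hat\br)^\top\bG^{-1}(\bs-\hat\br)\le5\sum_{i\ge1}6^{-i}=1 .
\]
By Remark~\ref{rem:gram}, $\cU$ is the whole box, which is centered at $\hat\br$. For $\phi\in\{\sqrt{\MSE},\Bern\}$ it follows that
\[
\max_{\bs\in\cU}\phi(\bw,\bs)\ \ge\ \max_{\bs\in\cU}b(\bw,\bs)=\frac1{2n}\sum_{i=1}^n\bigl(|w_i|P_i+P_{n+i}\bigr),
\]
with equality at $\bw=\bm 0$. Thus $\bw^{MSE}=\bw^B=\bm 0$. Finally, $\phi(\bm 0,\br)=\frac1{4n}\sum_iP_{n+i}\ge1/4$.
\end{proof}

\section{Proof of Proposition~\ref{prop:A}}\label{app:A}

Here condition ii) holds because large ratios occur only at small prices. Many features have no logged price near their target prices, and the balanced weights do not compensate for them.

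\begin{proof}
\emph{The design.}
Let $\mathcal X=\{1,2,\dots\}$ and $K((x,p),(x',p'))=e^{-(x-x')^2-(p-p')^2}$. List the features in increasing order, with the value $k$ repeated $k^2$ times, and take $n=\sum_{k\le m}k^2$ with $m\to\infty$. Note that $n\le m^3$ and $m/n=O(n^{-1/2})$.

All prices are independent. At feature $k$, the target price is uniform on $I_k=[1/k,\,1/k+1/k^2]$. The logged price is uniform on $I_k$ with probability $k^{-2}$, and otherwise uniform on $[k+2,k+3]$. Then $W_i=k^2\bm 1\{P_i\in I_k\}$ when $x_i=k$, so $B_n\le4$. The left side of \eqref{eq:printed} is zero because $\E[W_i]=1$. The $Z_j$ are almost surely distinct, so the Gaussian Gram matrix is invertible.

\emph{The revenue.}
For $a\in\ell_2$, the function $f_a(k,p)=a_ke^{-p^2}$ satisfies
\begin{equation}\label{eq:interp}
f_a\in\cH,\qquad\|f_a\|^2\le5\sum_ka_k^2 .
\end{equation}
Indeed, the matrix $T=(e^{-(j-k)^2})_{j,k\ge1}$ has unit diagonal and off-diagonal row sums at most $2\sum_{l\ge1}e^{-l^2}<4/5$. It is therefore bounded on $\ell_2$, with $T\succeq I/5$. Then $f_a=\sum_j(T^{-1}a)_jK((j,0),\cdot)$, whose squared norm is $a^\top T^{-1}a$.

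Take $r=p/2$, $\Delta(k,p)=e^{-p^2}/(4k)$, $\hat r=r-\Delta$ and $\hat\Gamma=3$. By \eqref{eq:interp}, $\Gamma\le1$. Every sampled point $(k,p)$ has $p\ge1/k$, so at these points $0\le\Delta\le p/4$ and $p/4\le\hat r\le p/2$.

\emph{The missed features.}
Let $J$ be the set of $k\le m$ for which no logged price at feature $k$ lies in $I_k$, and put $M=\frac1n\sum_{k\in J}k$. The events $\{k\in J\}$ are independent, with probability $(1-k^{-2})^{k^2}\ge1/4$ for $k\ge2$. Hence $\E[M]\ge m^2/(8n)\ge n^{-1/3}/8$ for $m\ge2$, and $M$ has variance at most $1/n$. By Chebyshev's inequality,
\begin{equation}\label{eq:M}
M\ge n^{-1/3}/8-O_p(n^{-1/2}).
\end{equation}

\emph{An upper bound on the worst case.}
Define $\tilde\bw$ as follows. For each $k\le m$ outside $J$, give weight $k^2$ to one customer with feature $k$ and logged price in $I_k$. Give all other customers weight zero. Let $\bs\in\cU$ be given by $f$. By the reproducing property,
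\[
|f(k,p)-f(k,p')|\le3\bigl(2-2e^{-(p-p')^2}\bigr)^{1/2}\le3\sqrt2\,|p-p'|.
\]
So a feature $k\notin J$ contributes at most $3\sqrt2$ to $n|b(\tilde\bw,\bs)|$. A feature $k\in J$ contributes at most $\frac34(k+1)$, because $|s_j-\hat r_j|\le\frac34P_j$. Also $n^2\sigma(\tilde\bw,\bs)^2\le\frac14\sum_{k\le m}k^4(2/k)^2=n$. Writing $\bw=\bw^{MSE}$, optimality gives
\begin{equation}\label{eq:upper}
\max_{\bs\in\cU}|b(\bw,\bs)|\le\max_{\bs\in\cU}\sqrt{\MSE(\tilde\bw,\bs)}\le\tfrac34M+O(n^{-1/2}).
\end{equation}

\emph{A lower bound on the true error.}
Let $\eta=\sqrt{\MSE(\bw,\br)}$ and $h(k,p)=4\Delta(k,p)\bm 1\{k\in J\}$. The function $f=h-\Delta$ equals $f_a$ with $|a_k|\le3/(4k)$, so $\|f\|\le3$ by \eqref{eq:interp}. At the sampled points, $\hat r+f=p/2\pm2\Delta\in[0,p]$. Thus $f$ defines some $\bs\in\cU$, for which
\[
-b(\bw,\bs)=\frac1n\sum_{i=1}^nh(Z_{n+i})-\frac1n\sum_{i=1}^nw_ih(Z_i)+b(\bw,\br).
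\]
The first term is at least $M-4m/n$, since $e^{-p^2}\ge1-4/k^2$ on $I_k$. The last has absolute value at most $\eta$. For the middle term, note that $\frac1n(\sum_iw_i^2P_i^2)^{1/2}=2\sigma(\bw,\br)\le2\eta$, and that $P_i\ge k$ whenever $x_i=k\in J$. By Cauchy--Schwarz, its absolute value is at most
\[
2\eta\Bigl(\sum_{i=1}^n\frac{h(Z_i)^2}{P_i^2}\Bigr)^{1/2}\le2\eta\Bigl(\sum_{k\ge1}k^2\cdot k^{-4}\Bigr)^{1/2}\le3\eta .
\]
Hence $|b(\bw,\bs)|\ge M-4\eta-4m/n$. Combining this with \eqref{eq:upper} and \eqref{eq:M},
\[
\eta\ \ge\ M/16-O(n^{-1/2})\ \ge\ n^{-1/3}/128-O_p(n^{-1/2}),
\]
which proves the claim.
\end{proof}

\end{document}
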